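\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\inter}{int}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\Large\bfseries Does Every Trackable Parameter of a Time Series\\ Have a Gain Function?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for the recursive tracking of a drifting parameter start from a gain function which, on average, pushes the estimate towards the parameter. We ask whether such a gain must exist as soon as the parameter can be tracked by any method. The parameter is a regular $d$-dimensional functional of the conditional law of the current observation. It moves by at most $\rho$ per step, while the law itself varies freely in a convex model. We show that a gain always exists if it may use a fixed batch of observations. This gain is explicit and attains the minimax rate $\rho^{1/3}$. The required batch size has a threshold in the dimension. For $d\le2$ one observation suffices, at least locally in the parameter. For every $d\ge3$ and every $m$ there is a trackable functional for which all Lipschitz gains based on $m$ observations, with any constant step size, have error at least of order $\rho^{1/4}$. The threshold comes from a fact about matrices: all compact convex sets of invertible real $(d\times d)$-matrices admit a common stabilizing preconditioner if and only if $d\le2$.
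\end{abstract}

{\bf Keywords:} convex set of invertible matrices; gain function; identification function; online tracking; predictable parameter; stochastic approximation.

\tableofcontents

\section{Introduction}

When a data stream is monitored for a long time, it is often reasonable to assume that one characteristic of its distribution changes slowly, and unreasonable to assume the same of the whole distribution. A regression coefficient may be nearly constant although the design changes abruptly. The standard tool for following such a characteristic is the recursion of Robbins and Monro \cite{RM}, which stores the current estimate and corrects it by a small multiple of a gain computed from new data.

Belitser and Serra \cite{BS} formulated this problem very generally. The parameter is a functional $\theta_k=A(P_k)$ of the conditional law $P_k$ of the observation $X_k$ given the past. Only the variation of $\theta_k$ is restricted. All knowledge about the model is expressed by one assumption: there is a gain whose conditional mean points from the estimate towards $\theta_k$. They derive error bounds from this assumption, verify it in examples, and remark that no general recipe for finding a gain is available. For autoregressions of higher order, their gain uses a batch of observations.

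Here we study the converse. \emph{If a parameter can be tracked by some procedure, however complicated, must it have a gain? How many observations does the gain need?} We work with regular functionals on convex models. A trackable functional then always has a gain of the type required in \cite{BS}, based on a batch whose length does not depend on the speed of the drift (Theorem~\ref{th:batch}). In dimensions one and two, a single observation per step gives the optimal rate, locally in general and globally for linear estimating equations (Theorem~\ref{th:plane}). From dimension three on, no batch length serves all functionals, even locally, and a batch that is too short loses a power of the drift speed (Theorem~\ref{th:no}).

Recent tracking results concern drifting minimizers \cite{CDH}, score-driven filters \cite{DLOD} and affine fixed points \cite{Kh}. There the objective or the equation is given as a part of the problem. The work closest to our question is on the evaluation of forecasts, where an unbiased estimating function is called an identification function. The role of convex level sets goes back to Osband \cite{Os}. For continuous scalar functionals, Steinwart et al.\ \cite{St} showed, under mild conditions, that convex level sets yield an identification function with the correct sign; Noarov and Roth \cite{NR} related this to sequential calibration. In higher dimensions convex level sets need not yield a loss function \cite{FK}. Oriented vector identification functions are discussed in \cite{FZ}, and all identification functions of a functional are matrix multiples of one of them \cite{DFZ}. These results do not say whether any multiple produces a stable recursion. We have not found this question, or the threshold between $d=2$ and $d=3$, in the literature.

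Two of our tools have known ancestors. Multiplying an estimating function by a separate estimate of its transposed Jacobian is an old device \cite{Ru,Ba}. We need a version that works when the Jacobian changes arbitrarily between observations, and one that is global for nonlinear equations. Our planar argument reduces the problem to positive switched systems, whose stability in the plane was settled by Gurvits, Shorten and Mason \cite{GSM}. Their theorem fails in dimension three \cite{FMC}, but that counterexample concerns one given system, whereas we have to defeat every preconditioner.

Section~\ref{sec:prelim} introduces the model and the assumptions. Section~\ref{sec:main} contains the three theorems with their proofs. Examples follow in Section~\ref{sec:ex}, and the lemmas are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of vectors and matrices, $B(t,r)$ for a closed ball, and $Pf=\int f\,dP$. For a function $\Psi(t,x)$, we abbreviate $P\Psi(t)=P\Psi(t,\cdot)$ and denote the Jacobian in $t$ by $\partial\Psi$. Positive constants $c,C$ may change from line to line.

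Let $\cP$ be a convex set of probability measures on a Polish space $\cX$, and let $A:\cP\to\RR^d$. For an $\cX$-valued time series $X_0,X_1,\dots$, let $P_k$ be the conditional law of $X_k$ given $X_0,\dots,X_{k-1}$. For $\rho\ge0$ and $U\subseteq\RR^d$, the class $\cS(\rho,U)$ consists of all series such that, almost surely and for all $k$,
\[
P_k\in\cP,\qquad \theta_k=A(P_k)\in U,\qquad \|\theta_{k+1}-\theta_k\|\le\rho .
\]
A tracker is any sequence of measurable functions $\hat\theta_k=\hat\theta_k(X_0,\dots,X_{k-1})$. Its error and the minimax error are
\[
\cE(\hat\theta;\rho,U)=\limsup_{k\to\infty}\sup_{\cS(\rho,U)}\big(\EE\|\hat\theta_k-\theta_k\|^2\big)^{1/2},
\qquad R(\rho)=\inf_{\hat\theta}\cE(\hat\theta;\rho,\RR^d).
\]
We call $A$ \emph{trackable} on $\cP$ if $R(\rho)\to0$ as $\rho\to0$.

An \emph{$m$-gain} is a measurable function $G:\RR^d\times\cX^m\to\RR^d$ which is Lipschitz in its first argument, uniformly in the second, and for which $G(0,\cdot)$ is bounded. With the batches $\bm X^{(n)}=(X_{nm},\dots,X_{nm+m-1})$, it defines the algorithm
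\begin{equation}\label{eq:alg}
t_{n+1}=\Pi\big(t_n+\gamma G(t_n,\bm X^{(n)})\big),\qquad \hat\theta_k=t_{\lfloor k/m\rfloor}.
\end{equation}
Here $\gamma>0$, $\Pi$ is the projection onto a closed convex set $\bar\Theta$, possibly $\RR^d$, and $t_0\in\bar\Theta$ is nonrandom. The requirement on a gain over a set $\Theta$ is as follows.
\begin{itemize}
\item[(A)] For all $t\in\Theta$ and all batches $\bm X$ whose conditional laws lie in $\cP$ and share one parameter value $\theta$,
\[
\langle\theta-t,\EE G(t,\bm X)\rangle\ge c\|\theta-t\|^2,\qquad
\|\EE G(t,\bm X)\|\le C\|\theta-t\|,\qquad \|G(t,\bm X)\|\le C.
\]
\end{itemize}
The first two inequalities give condition (A1) of \cite{BS}, in its equivalent form (\~A1). The third gives their condition (A2).

Our regularity conditions describe a smooth functional on a convex set $\cQ$ of probability measures, of which $\cP$ is a compact part.
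\begin{itemize}
\item[(R1)] $A$ is defined and weakly continuous on $\cQ\supseteq\cP$. Each $P\in\cQ$ has a bounded influence function $\varphi_P:\cX\to\RR^d$. That is, $P\varphi_P=0$ and, for any $Q_1,\dots,Q_n\in\cQ$,
\[
A\Big(P+\sum_js_j(Q_j-P)\Big)=A(P)+\sum_js_jQ_j\varphi_P+o\Big(\sum_js_j\Big)
\]
as the $s_j\ge0$ tend to zero. The origin is an interior point of $\{Q\varphi_P:Q\in\cQ\}$.
\item[(R2)] $\cP$ is weakly compact, and $A(\cP)\subset\inter\Theta$ for a compact convex set $\Theta$. There are $Q_t\in\cQ$ with $A(Q_t)=t$, $t\in\Theta$, such that $\varphi_{Q_t}(x)$ and its first two derivatives in $t$ are bounded and continuous on $\Theta\times\cX$.
\end{itemize}
We say that $A$ is a \emph{regular trackable functional} if (R1) and (R2) hold and $A$ is trackable on $\cQ$. The positive results use only the following consequence.
\begin{itemize}
\item[(Z)] $A(\cP)\subset\inter\Theta$ for a compact convex set $\Theta$. There are $\sigma>0$ and a measurable $\Psi:\Theta\times\cX\to\RR^d$, of class $C^2$ in $t$ and bounded together with its first two derivatives, such that
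\[
P\Psi(A(P))=0,\qquad \|P\Psi(t)\|\ge\sigma\|t-A(P)\|,\qquad P\in\cP,\ t\in\Theta.
\]
\end{itemize}

\begin{lemma}\label{lem:Z}
Every regular trackable functional satisfies (Z), with $\Psi(t,x)=\varphi_{Q_t}(x)$.
\end{lemma}

This auxiliary lemma is a smooth vector analogue of the scalar result in \cite{St}. Note that (Z) controls the length of $P\Psi(t)$ and says nothing about its direction. The direction is what (A) is about.

\section{Main results}\label{sec:main}

We first state the two facts about matrices that are responsible for the threshold. Their proofs are in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:two}
Let $d\le2$ and let $\cM$ be a compact convex set of invertible real $(d\times d)$-matrices. There are a matrix $\bm K$ and a function $V$ on $\RR^d$, homogeneous of degree two, smooth and positive outside the origin, such that $\langle\nabla V(x),\bm K\bm Mx\rangle>0$ for all $x\ne0$ and $\bm M\in\cM$.
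\end{lemma}

\begin{lemma}\label{lem:three}
For every $d\ge3$ there is a convex polytope $\cM$ of invertible real $(d\times d)$-matrices such that the zero matrix lies in the convex hull of $\{\bm M^{-1}:\bm M\in\cM\}$. Consequently, for every $\bm K$ there is an $\bm M\in\cM$ such that $\bm K\bm M$ has an eigenvalue with nonpositive real part.
\end{lemma}

\subsection{Construction of a gain on batches}

\begin{theorem}\label{th:batch}
Let (Z) hold; in particular, $A$ may be any regular trackable functional. Then for some $m$ there is an $m$-gain satisfying (A). For all sufficiently small $\gamma$, all $\rho$ and all series in $\cS(\rho,\RR^d)$, the algorithm \eqref{eq:alg} with this gain and $\bar\Theta=\Theta$ satisfies
\begin{equation}\label{eq:bound}
\EE\|\hat\theta_k-\theta_k\|^2\le C\big(e^{-c\gamma k}+\gamma+\rho^2/\gamma^2\big),\qquad k\ge0 .
\end{equation}
Unless $A$ is constant on $\cP$, we have $R(\rho)\asymp\rho^{1/3}$ as $\rho\to0$, and the step $\gamma=\rho^{2/3}$ attains this rate.
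\end{theorem}

\begin{proof}
\emph{The gain.} Let $m=2l$ and label a batch $X_1,\dots,X_{2l}$. Let $N\subset\Theta$ be a finite $\varepsilon$-net of $\Theta$, and let $\tilde\theta$ be the first minimizer over $s\in N$ of $\|l^{-1}\sum_{i\le l}\Psi(s,X_i)\|$. The secant matrix
\[
\bm D(t,s,x)=-\int_0^1\partial\Psi(t+u(s-t),x)\,du
\]
satisfies $\bm D(t,s,x)(s-t)=\Psi(t,x)-\Psi(s,x)$. Define
\begin{equation}\label{eq:gain}
G(t,X_1,\dots,X_{2l})=\frac2{l^2}\sum_{l<j<i\le2l}\bm D(t,\tilde\theta,X_j)^T\,\Psi(t,X_i),\qquad t\in\Theta .
\end{equation}
This function is bounded and Lipschitz in $t$. We extend it to $\RR^d$ by projecting $t$ onto $\Theta$.

\emph{Its mean.} Suppose the conditional laws $P_1,\dots,P_{2l}\in\cP$ satisfy $\|A(P_i)-\theta\|\le\kappa$ for a nonrandom $\theta\in\Theta$. Until $l$ and $\varepsilon$ are fixed, constants do not depend on them. We have $\|P_i\Psi(\theta)\|\le C\kappa$. Any average $\bar P$ of some of the $P_i$ belongs to $\cP$, so (Z) gives $\|A(\bar P)-\theta\|\le C\kappa$, and therefore
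\begin{equation}\label{eq:avg}
\sigma\|s-\theta\|-C\kappa\le\|\bar P\Psi(s)\|\le C\|s-\theta\|+C\kappa,\qquad s\in\Theta .
\end{equation}
The terms $\Psi(s,X_i)-P_i\Psi(s)$ are bounded martingale differences. Hence the maximum over $s\in N$ of the norm of their average has expectation at most $C(|N|/l)^{1/2}$. Comparing $\tilde\theta$ with a point of $N$ nearest to $\theta$, we obtain from \eqref{eq:avg}
\begin{equation}\label{eq:pilot}
\EE\|\tilde\theta-\theta\|\le C(\omega+\kappa),\qquad \omega=\varepsilon+(|N|/l)^{1/2}.
\end{equation}

Put $z=\theta-t$ and $\bm D_i=P_i\bm D(t,\theta,\cdot)$, so that $P_i\Psi(t)=\bm D_iz+O(\kappa)$. In the expectation of \eqref{eq:gain} we make three replacements.
\begin{itemize}
\item By conditioning on the past of $X_i$, replace $\Psi(t,X_i)$ by $\bm D_iz$. The error is $O(\kappa)$.
\item Replace $\tilde\theta$ by $\theta$. By \eqref{eq:pilot}, the error is $O((\omega+\kappa)\|z\|)$.
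\item Replace $\bm D(t,\theta,X_j)$ by $\bm D_j$. For each $i$, the martingale $\sum_{l<j<i}(\bm D(t,\theta,X_j)-\bm D_j)$ has mean norm at most $Cl^{1/2}$, so the error is $O(l^{-1/2}\|z\|)$.
\end{itemize}
Since $z$ is bounded, this yields
\[
\EE G=\frac2{l^2}\,\EE\sum_{l<j<i\le2l}\bm D_j^T\bm D_iz+O(\omega\|z\|+\kappa).
\]
An individual product $\langle\bm D_jz,\bm D_iz\rangle$ may be negative. However, by \eqref{eq:avg} for the second half of the batch,
\begin{align*}
\frac2{l^2}\sum_{l<j<i\le2l}\langle\bm D_jz,\bm D_iz\rangle
&=\Big\|\frac1l\sum_{i>l}\bm D_iz\Big\|^2-\frac1{l^2}\sum_{i>l}\|\bm D_iz\|^2\\
&\ge(\sigma^2-C/l)\|z\|^2-C\kappa\|z\| .
\end{align*}
Fix first a small $\varepsilon$ and then a large $l$. We get
\begin{equation}\label{eq:push}
\langle z,\EE G\rangle\ge\tfrac12\sigma^2\|z\|^2-C\kappa\|z\|,\qquad \|\EE G\|\le C(\|z\|+\kappa).
\end{equation}
For $\kappa=0$ this proves (A).

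\emph{The upper bound.} Let $\delta_n=t_n-\theta_{nm}$ and $u_n=\EE\|\delta_n\|^2$. Since $\Pi$ is nonexpansive,
\[
\|\delta_{n+1}\|\le\|\delta_n+\gamma G(t_n,\bm X^{(n)})-(\theta_{nm+m}-\theta_{nm})\| .
\]
Apply \eqref{eq:push} conditionally on the earlier batches, with $\theta=\theta_{nm}$ and $\kappa=m\rho$. For $\gamma\le1$,
\begin{equation}\label{eq:rec}
u_{n+1}\le(1-\sigma^2\gamma)u_n+C\rho u_n^{1/2}+C(\gamma^2+\rho^2)\le(1-c\gamma)u_n+C(\gamma^2+\rho^2/\gamma).
\end{equation}
Iteration gives \eqref{eq:bound}, since the parameter moves by at most $m\rho$ within a batch.

\emph{The lower bound.} This is the usual two-point argument. Take $P,Q\in\cP$ with $A(P)\ne A(Q)$, and let $P^s=(1-s)P+sQ$. By (Z), the map $s\mapsto A(P^s)$ is Lipschitz, so it is nonconstant on a compact interval $J\subset(0,1)$. For every small $h$ there are thus $s,s'\in J$ with $|s-s'|\le h$ and $\|A(P^s)-A(P^{s'})\|\ge ch$. For $u\in J$, the Kullback--Leibler divergence between $P^u$ and $P^s$ is at most $C(u-s)^2$.

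Compare two series of independent observations in $\cS(\rho,\RR^d)$. In the first, the law stays at $P^s$. In the second, it moves linearly from $P^s$ to $P^{s'}$ during the $\lceil Ch/\rho\rceil$ steps before time $k$. If $h$ is a small multiple of $\rho^{1/3}$, the total divergence up to time $k$ is at most $1/2$. By Pinsker's inequality, any $\hat\theta_k$ then errs by at least $ch/2$, with probability at least $1/4$, for one of the two series.
\end{proof}

\begin{remark}
The projection can be moved into the gain. Let $\Pi$ project onto $\Theta$. Since $\langle\theta-\Pi t,\Pi t-t\rangle\ge0$, the gain $G(\Pi t,\cdot)+L(\Pi t-t)$ with a large constant $L$ satisfies the first two inequalities of (A) on all of $\RR^d$, and its variance is bounded. Thus (A1) and (A2) of \cite{BS} hold as stated there when the parameter is constant within batches.
\end{remark}

\subsection{One observation suffices in dimensions one and two}

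\begin{theorem}\label{th:plane}
Let (Z) hold and $d\le2$. For every $t_*\in A(\cP)$ there are a ball $U=B(t_*,r)$, $r>0$, and a $1$-gain, equal on $U$ to $\bm K\Psi$ for a constant matrix $\bm K$, with the following property. For every $t_0\in\RR^d$ and all sufficiently small $\gamma$, the algorithm \eqref{eq:alg} without projection satisfies \eqref{eq:bound} on $\cS(\rho,U)$, with $C$ depending on $t_0$. In particular, $\cE(\hat\theta;\rho,U)=O(\rho^{1/3})$ for $\gamma=\rho^{2/3}$. If $\Psi$ is affine in $t$, one can take $U=\RR^d$.
\end{theorem}

\begin{proof}
For $r_1>0$, let $\cM$ be the closure of
\[
\{-P\partial\Psi(t_*):\ P\in\cP,\ \|P\Psi(t_*)\|\le r_1\}.
\]
It is nonempty, compact and convex. Letting $t\to A(P)$ in (Z) shows that the singular values of $P\partial\Psi(A(P))$ are at least $\sigma$. For the laws in the last display, $\|A(P)-t_*\|\le r_1/\sigma$. Hence all matrices in $\cM$ are invertible if $r_1$ is small. Take $\bm K$ and $V$ from Lemma~\ref{lem:two}. By compactness and homogeneity,
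\begin{equation}\label{eq:V}
\langle\nabla V(x),\bm K\bm Mx\rangle\ge c\|x\|^2
\end{equation}
for all $\bm M$ in a neighborhood of $\cM$. Moreover, $V(x)\asymp\|x\|^2$ and $\nabla V$ is Lipschitz.

Let $\Psi_1(t,x)=\Psi(t_*,x)+\partial\Psi(t_*,x)(t-t_*)$. Fix a smooth $\chi$ equal to $1$ on $B(0,1)$ and to $0$ outside $B(0,2)$, and for small $r$ put
\[
\tilde\Psi(t,x)=\Psi_1(t,x)+\chi\big((t-t_*)/r\big)\big(\Psi(t,x)-\Psi_1(t,x)\big),\qquad G=\bm K\tilde\Psi .
\]
Then $\tilde\Psi=\Psi$ on $U$, and $\|\partial\tilde\Psi(t,x)-\partial\Psi(t_*,x)\|\le Cr$ for all $t\in\RR^d$. If $\theta=A(P)\in U$, then $P\tilde\Psi(\theta)=0$ and $\|P\Psi(t_*)\|\le Cr\le r_1$. Consequently $P\tilde\Psi(t)=-\bm M(t-\theta)$ for a matrix $\bm M$ within distance $Cr$ of $\cM$. Fix $r$ so small that \eqref{eq:V} applies to these matrices.

With $\delta_k=t_k-\theta_k$, Taylor's formula gives
\[
\EE V(\delta_{k+1})\le\EE V(\delta_k)-c\gamma\EE\|\delta_k\|^2+C\rho\,\EE\|\delta_k\|+C\gamma^2(1+\EE\|\delta_k\|^2)+C\rho^2 .
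\]
For small $\gamma$, the sequence $u_k=\EE V(\delta_k)$ therefore satisfies the final bound in \eqref{eq:rec}, and \eqref{eq:bound} follows. If $\Psi$ is affine in $t$, use the closure of $\{-P\partial\Psi:P\in\cP\}$ as $\cM$, and $G=\bm K\Psi$.
\end{proof}

\subsection{No batch length suffices in higher dimensions}

\begin{theorem}\label{th:no}
For every $d\ge3$ and $m\ge1$ there is a regular trackable functional on a finite space $\cX$, with $A(\cP)\supseteq B(0,1)$ and $R(\rho)\asymp\rho^{1/3}$, such that the following holds for all $l\le m$.
\begin{itemize}
\item[(a)] If $\|t\|<1$, no function $H:\cX^l\to\RR^d$ satisfies $\langle\theta-t,\EE H(\bm X)\rangle>0$ for all batches with a constant parameter $\theta\ne t$ near $t$.
\item[(b)] For every $l$-gain $G$ and every ball $U\subseteq B(0,1)$ of positive radius, there is a $c>0$ such that the algorithm \eqref{eq:alg} has
\[
\cE(\hat\theta;\rho,U)\ge c\rho^{1/4}
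\]
for all $\rho\in(0,1]$, all $\gamma>0$, all $\bar\Theta\supseteq U$ and all initial values.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The model.} Let $\cX$ consist of the pairs $x=(\bm w,y)$, where the $(d\times d)$-matrix $\bm w$ and the $d$-vector $y$ have entries $\pm1$. Any pair with entries in $[-1,1]$ is the mean of a law on $\cX$. Rescale the polytope $\cM$ of Lemma~\ref{lem:three} so that $\max_{\cM}\sum_{i,j}|M_{ij}|=\tau$, where $\tau\le1/(4m)$. The set $\cM'=\{s\bm M:\frac12\le s\le2,\ \bm M\in\cM\}$ is compact and convex, and its elements are invertible. Put
\begin{gather*}
\cQ=\{P:P\bm w\in\cM',\ \|Py\|_\infty<1\},\qquad \cP=\{P\in\cQ:\|Py\|_1\le2\tau\},\\
A(P)=(P\bm w)^{-1}Py .
\end{gather*}
Condition (R1) holds with $\varphi_P=(P\bm w)^{-1}(y-\bm wA(P))$. The set $A(\cP)$ contains $B(0,1)$ and does not depend on $\tau$. Let $\Theta$ be a ball containing it in its interior, and fix $\bm M_0\in\cM$. For small $\tau$, laws $Q_t$ with means $(\bm M_0,\bm M_0t)$ verify (R2). Finally, (Z) holds on all of $\cQ$, with $\Psi(t,x)=y-\bm wt$ and a larger ball. By Theorem~\ref{th:batch}, $A$ is trackable on $\cQ$, and $R(\rho)\asymp\rho^{1/3}$.

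\emph{The difficult batches.} Let $\mu$ be the uniform law on $\cX$. For $\bm M\in\cM$ and $\|\theta\|\le1$, put
\[
h(x)=\tr(\bm M^T\bm w)+\langle\bm M\theta,y\rangle,\qquad L_i=1+h(x_1)+\dots+h(x_i).
\]
Since $|h|\le2\tau$, we have $1/2\le L_i\le3/2$ for $i\le l$. Let $\mathbb P_{\bm M,\theta}$ be the law on $\cX^l$ with density $L_l$ with respect to $\mu^l$. Its first $i$ coordinates have density $L_i$. Thus the conditional law of the $i$-th observation has density $1+h/L_{i-1}$ and mean $(\bm M,\bm M\theta)/L_{i-1}$. It belongs to $\cP$, and its parameter is exactly $\theta$.

The law of the whole batch is affine in $(\bm M,\bm M\theta)$. So for any $H:\cX^l\to\RR^d$ and $t,\theta\in B(0,1)$,
\begin{equation}\label{eq:affine}
\EE_{\bm M,\theta}H=\EE_{\bm M,t}H+\bm K_H\bm M(\theta-t),\qquad \bm K_H=\int H\sum_{i\le l}y_i^T\,d\mu^l .
\end{equation}
The essential point is that $\bm K_H$ does not depend on $\bm M$.

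\emph{Proof of (a).} Letting $\theta\to t$ from all directions forces $\EE_{\bm M,t}H=0$. Then $\langle z,\bm K_H\bm Mz\rangle>0$ for all $z\ne0$ and $\bm M\in\cM$. All eigenvalues of all $\bm K_H\bm M$ would have positive real parts, contrary to Lemma~\ref{lem:three}.

\emph{Proof of (b).} Constants may depend on the model, on $G$ and on $U$, and on nothing else. Put $\eta=2\max\{\cE(\hat\theta;\rho,U),\rho\}$. It suffices to prove
\begin{equation}\label{eq:goal}
\rho\le C\eta^4 .
\end{equation}
This gives the claim for small $\rho$, and $\cE$ is nondecreasing in $\rho$. We may assume that $\eta$ is smaller than any prescribed constant.

We use series made of independent batches with laws $\mathbb P_{\bm M,\vartheta_n}$. Here $\bm M\in\cM$ is fixed, and the points $\vartheta_n\in U$ are nonrandom with $\|\vartheta_{n+1}-\vartheta_n\|\le\rho$. These series belong to $\cS(\rho,U)$. Writing $\delta_n=t_n-\vartheta_n$, there is an $n_0$ such that, for all of them,
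\begin{equation}\label{eq:eta}
\EE\|\delta_n\|^2\le\eta^2,\qquad n\ge n_0 .
\end{equation}
If $G$ vanishes on $\inter U\times\cX^l$, the algorithm stops once it enters $\inter U$. A parameter that rests at the center until $n_0$ and then travels to the boundary shows that $\eta\ge c$, and we are done. Otherwise fix $t_*$, $b>0$ and $\bm x_*\in\cX^l$ with $B(t_*,4b)\subseteq U$ and $G(t_*,\bm x_*)\ne0$.

Write $t_{n+1}=t_n+\gamma G_n$, and let $\EE_n$ denote expectation given the earlier batches. As $\Pi$ is nonexpansive, $\|G_n\|\le C(1+\|\delta_n\|)$. By \eqref{eq:eta}, each of the events
\[
\Omega_n(\bm x)=\{\|\delta_n\|\le2\eta,\ \bm X^{(n)}=\bm x\},\qquad \bm x\in\cX^l,\ n\ge n_0,
\]
has probability at least $c$.

\emph{Step 1: the step size is small.} Take $\vartheta_n\equiv t_*$. On $\Omega_n(\bm x_*)$ we have $\|t_{n+1}-t_n\|\ge c\min(\gamma,1)$, since either the projection is inactive or $t_{n+1}\notin\inter U$. By \eqref{eq:eta}, $\gamma\le C\eta$. In particular, the projection is inactive whenever $t_n\in B(t_*,3b)$.

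\emph{Step 2: the gain is unbiased.} Take $\vartheta_n\equiv\vartheta\in B(t_*,2b)$. Considering $\|\delta_n\|\le b$ and $\|\delta_n\|>b$ separately, we find
\begin{equation}\label{eq:first}
\EE_nG_n=\EE_{\bm M,\vartheta}G(\vartheta,\cdot)+O(\|\delta_n\|).
\end{equation}
Since $\EE t_n$ is bounded, the Ces\`aro means of $\EE G_n$ tend to zero. Hence $\|\EE_{\bm M,\vartheta}G(\vartheta,\cdot)\|\le C\eta$. If the left side is nonzero for some $(\bm M,\vartheta)$, then $\eta\ge c$ and we are done. Assume therefore that it vanishes identically. The matrix $\bm K(t)=\bm K_{G(t,\cdot)}$ is Lipschitz in $t$. By \eqref{eq:affine} at $t=t_n$ and the same distinction of cases,
\begin{equation}\label{eq:lin}
\EE_nG_n=-\bm K(\vartheta_n)\bm M\delta_n+O(\|\delta_n\|^2)\qquad\text{if }\vartheta_n\in B(t_*,b).
\end{equation}
Put $\bm K_*=\bm K(t_*)$.

\emph{Step 3: noise bounds the step from above.} Take $\vartheta_n\equiv t_*$. By \eqref{eq:first}, $\|\EE_nG_n\|\le C\|\delta_n\|$. The event $\Omega_n(\bm x_*)$ gives $\EE\|G_n\|^2\ge c$. Thus, for $n\ge n_0$,
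\[
\EE\|\delta_{n+1}\|^2-\EE\|\delta_n\|^2\ge-C\gamma\eta^2+c\gamma^2 .
\]
By \eqref{eq:eta} the right side cannot be positive, so $\gamma\le C\eta^2$.

\emph{Step 4: drift bounds the step from below.} Let $u\in\RR^d$ be a unit vector and $N=\lceil3\eta/\rho\rceil$, so that $3\eta\le N\rho\le4\eta$. Let $\vartheta_n$ rest at $t_*$ until $n_0$ and then make $N$ steps $\rho u$. By \eqref{eq:eta},
\[
\EE\langle u,t_{n_0+N}-t_{n_0}\rangle\ge N\rho-2\eta\ge N\rho/3 .
\]
Bounding each of the $N$ increments by means of \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:speed}
\rho\le C\gamma\eta\big(\|u^T\bm K_*\|+\eta\big).
\end{equation}
If $\bm K_*$ is singular, choose $u$ with $u^T\bm K_*=0$. Then Step 3 gives \eqref{eq:goal}.

\emph{Step 5: an invertible $\bm K_*$ leaves a direction without contraction.} By Lemma~\ref{lem:three} there are $\bm M\in\cM$ and a unit vector $v\in\mathbb C^d$ with $v^*\bm K_*\bm M=\lambda v^*$ and $\operatorname{Re}\lambda\le0$. Since $v^*\bm K_*\ne0$, there is an $\bm x'$ with $v^*G(t_*,\bm x')\ne0$. Take this $\bm M$ and $\vartheta_n\equiv t_*$, and put
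\[
\zeta_n=v^*\delta_n,\qquad f(\zeta)=(\eta^2+|\zeta|^2)^{1/2},\quad \zeta\in\mathbb C=\RR^2 .
\]
The function $f$ is convex, $\|\nabla f\|\le1$, and its Hessian is at least $\eta^2f^{-3}\bm I$. Expand $f(\zeta_{n+1})$ to first order at $\zeta_n$. Since $\langle\nabla f(\zeta),-\lambda\zeta\rangle=-\operatorname{Re}\lambda\,|\zeta|^2/f(\zeta)\ge0$, relation \eqref{eq:lin} shows that the linear term has expectation at least $-C\gamma\eta^2$. The remainder is always nonnegative. On $\Omega_n(\bm x')$ we have $c\gamma\le|\zeta_{n+1}-\zeta_n|\le C\gamma\le C\eta$, so there the remainder is at least $c\gamma^2/\eta$. Hence
\[
\EE f(\zeta_{n+1})-\EE f(\zeta_n)\ge-C\gamma\eta^2+c\gamma^2/\eta,\qquad n\ge n_0 .
\]
As $\EE f(\zeta_n)$ is bounded, $\gamma\le C\eta^3$. Now \eqref{eq:speed} gives $\rho\le C\gamma\eta\le C\eta^4$, which is \eqref{eq:goal}.
\end{proof}

\begin{remark}
The gains in \cite{BS} may depend on time and on the entire past, and need not be continuous. Part (a) covers these too. At the start of a batch the past and the current estimate $t$ are fixed, so the gain is a function $H$ of the batch alone. Every past has positive probability under all the series used above. Hence (A1) cannot hold for all series with a constant parameter once the estimate enters the open unit ball.
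\end{remark}

\begin{remark}
For $l=1$ the difficult series consist of independent observations. For longer batches the dependence matters. If the observations within a batch are independent and identically distributed, the $2$-gain $\bm w_1^T(y_2-\bm w_2t)$ has mean $\bm M^T\bm M(\theta-t)$, where $\bm M=P\bm w$, and it works. In our construction, a slight predictable rescaling of the conditional means removes all such products from the expectation.
\end{remark}

\begin{remark}
We do not know whether the exponent $1/4$ is the best possible in part (b). Nor do we know whether Theorem~\ref{th:plane} holds globally for nonlinear $\Psi$ when $d=2$. Theorem~\ref{th:no} holds in every ball, so the threshold is exact for the local problem, and also for the global problem with linear equations.
\end{remark}

\section{Some applications of the main results}\label{sec:ex}

\subsection{Instrumental variables with a changing first stage}

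Suppose we observe a bounded response $Y_k$, bounded regressors $Z_k\in\RR^d$ and bounded instruments $W_k\in\RR^d$, and that $W_k(Y_k-Z_k^T\theta_k)$ has conditional mean zero. Assume only that the conditional mean of $W_kZ_k^T$ stays in a known compact convex set of invertible matrices. Then (Z) holds with an affine $\Psi$. For $d\le2$, Theorem~\ref{th:plane} provides a constant matrix $\bm K$ such that
\[
\hat\theta_{k+1}=\hat\theta_k+\gamma\bm KW_k(Y_k-Z_k^T\hat\theta_k)
\]
tracks at the rate $\rho^{1/3}$, however erratically the first stage changes. For $d\ge3$, Lemma~\ref{lem:three} shows that every $\bm K$ may fail to stabilize even a constant first stage from the given set. The gain \eqref{eq:gain} works in every dimension. It needs no pilot estimate here, because $\bm D=WZ^T$.

\subsection{A planar gain that condition (A) does not detect}

For $d=1$, one of $\pm\Psi$ satisfies (A). Indeed, $P\Psi(t)$ changes sign only at $t=A(P)$, and its slope there is nonzero and continuous along segments of $\cP$. This is the orientation property of \cite{St}.

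For $d=2$, the nonquadratic function $V$ is needed. Let $\cM$ be the convex hull of the conjugates of
\[
\bm M_1=\begin{pmatrix}1&0\\-6&8\end{pmatrix}
\]
by signed permutation matrices. Its elements have positive diagonal and are strictly diagonally dominant by rows, so they are invertible. The matrices $\bm K$ with $\langle z,\bm K\bm Mz\rangle>0$ for all $z\ne0$ and $\bm M\in\cM$ form a convex set invariant under the same conjugations. If this set were nonempty, averaging would produce a multiple of $\bm I$ in it. But $\langle z,\bm M_1z\rangle$ equals $1$ at $z=(1,0)^T$ and $-1$ at $z=(3,1)^T$.

Now build the model of Theorem~\ref{th:no} from this $\cM$. By the proof of part (a), no $1$-gain satisfies (A). By Theorem~\ref{th:plane}, some $1$-gain nevertheless attains the optimal rate globally.

\section{Proofs of the lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
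First, the level sets of $A$ on $\cQ$ are convex. Let $A(P)=A(Q)=t$ and let $\bar P$ be a mixture of $P$ and $Q$. Each nonrandom sequence of laws from $\{P,Q\}$ defines a series with constant parameter $t$. The law of an independent sample from $\bar P$ is a mixture of the laws of these series, and its own parameter is $A(\bar P)$. So every tracker has error at least $\|A(\bar P)-t\|/2$, for every $\rho$. Trackability gives $A(\bar P)=t$.

Next we show that, for $P,Q\in\cQ$,
\begin{equation}\label{eq:iff}
A(Q)=A(P)\iff Q\varphi_P=0 .
\end{equation}
If $A(Q)=A(P)$, then $A$ is constant on the segment $[P,Q]$, and (R1) gives $Q\varphi_P=0$. Conversely, let $Q\varphi_P=0$ and $t=A(P)$. Let $P'$ be the last point of $[P,Q]$ at which $A=t$, and suppose that $P'\ne Q$. We have $Q\varphi_{P'}=0$. For $P'=P$ this is the hypothesis. Otherwise it follows by linearity from $P\varphi_{P'}=P'\varphi_{P'}=0$.

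By (R1) there are $\beta>0$ and $Q_j^\pm\in\cQ$ with $Q_j^\pm\varphi_{P'}=\pm\beta e_j$, where $e_1,\dots,e_d$ is the standard basis. For small $s>0$ and $y\in B(0,s)$, set
\[
P_{s,y}=P'+s(Q-P')+\beta^{-1}\sum_j\big[(y_j)_+(Q_j^+-P')+(y_j)_-(Q_j^--P')\big]\in\cQ .
\]
Then $P_{s,y}\varphi_{P'}=y$ and $A(P_{s,y})=t+y+o(s)$, uniformly in $y$. For small $s$, the continuous map $y\mapsto y+t-A(P_{s,y})$ sends $B(0,s)$ into itself. Brouwer's theorem gives a $y$ with $A(P_{s,y})=t$. The first implication in \eqref{eq:iff} then gives $y=0$. This contradicts the choice of $P'$ and proves \eqref{eq:iff}. In particular, $P\Psi(t)=0$ if and only if $A(P)=t$.

Let $P\in\cP$, $t=A(P)$, $Q\in\cQ$ and $P^s=P+s(Q-P)$. Differentiating $P^s\Psi(A(P^s))=0$ at $s=0$ gives
\[
Q\Psi(t)=-\big(P\partial\Psi(t)\big)\,Q\varphi_P .
\]
By (R1) at $Q_t$, the left sides span $\RR^d$. Hence $P\partial\Psi(A(P))$ is invertible.

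Suppose finally that $\|P_n\Psi(t_n)\|/\|t_n-A(P_n)\|\to0$ for some $P_n\in\cP$ and $t_n\in\Theta$. Along a subsequence, $P_n\to P$ weakly, $t_n\to t$, and the directions of $t_n-A(P_n)$ converge to a unit vector $u$. By (R2), both $P\Psi(t)$ and $P\partial\Psi(t)$ are jointly continuous in $(P,t)$. So $P\Psi(t)=0$, that is, $t=A(P)$. Taylor's formula then gives $P\partial\Psi(t)u=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
For $d=1$ take $\bm K=\pm1$ and $V(x)=x^2$. Let $d=2$. The assertion is unchanged if $\cM$ is multiplied on either side by a fixed invertible matrix.

Fix $x_0\ne0$. The compact convex set $\cM x_0$ misses the origin, so it lies in the interior of a sector of angle less than $\pi$. By compactness, every $\bm M\in\cM$ maps a fixed narrow sector around $x_0$ into this sector. Take the edges of the two sectors as coordinate axes in the domain and in the range. Then all $\bm M\in\cM$ have nonnegative entries. Their determinants have a common sign, which we make positive by interchanging the rows if necessary. After conjugation by $\operatorname{diag}(1,-1)$, every $\bm M\in\cM$ has positive diagonal, nonpositive off-diagonal entries and an entrywise nonnegative inverse. We take $\bm K=\bm I$. This is the setting of \cite{GSM}; we construct the smooth function $V$ directly.

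Let $x=x(\phi)=(\cos\phi,\sin\phi)^T$, $0\le\phi\le\pi/2$. As the inverses are nonnegative, the compact convex set $\cM x$ misses the closed negative quadrant. Separation gives a vector $\nu$ with nonnegative entries such that
\begin{equation}\label{eq:nu}
\langle\nu,x\rangle>0\quad\text{and}\quad\langle\nu,\bm Mx\rangle>0\quad\text{for all }\bm M\in\cM ;
\end{equation}
at the two end points we take $\nu=e_1$ and $\nu=e_2$. These inequalities are open in $x$ and convex in $\nu$. A partition of unity therefore gives a smooth nonnegative $\nu(\phi)$ that satisfies \eqref{eq:nu} and equals $e_1$ and $e_2$ near the respective end points. On the positive quadrant define
\[
V(rx(\phi))=r^2\exp\Big\{2\int_0^\phi\frac{\langle\nu(\psi),x'(\psi)\rangle}{\langle\nu(\psi),x(\psi)\rangle}\,d\psi\Big\},
\qquad\text{so that}\qquad \nabla V=\frac{2V}{r\langle\nu,x\rangle}\,\nu .
\]
Near each axis, $V$ is a multiple of the square of one coordinate. Hence the extension $V(x_1,x_2)=V(|x_1|,|x_2|)$ is smooth outside the origin. The required inequality holds in the first and third quadrants by \eqref{eq:nu}. Passing to the other two quadrants amounts to reversing the signs of the off-diagonal entries of $\bm M$ in \eqref{eq:nu}, which can only increase $\langle\nu,\bm Mx\rangle$.
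\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:three}]
The second assertion follows from the first. It is trivial for singular $\bm K$. For invertible $\bm K$, a convex combination of the numbers $\tr\big((\bm K\bm M)^{-1}\big)$ vanishes, so some $(\bm K\bm M)^{-1}$ has an eigenvalue with nonpositive real part. The same is then true of $\bm K\bm M$.

\emph{The case $d=4$.} Identify $\RR^4$ with $\mathbb C^2$, let $\xi^2=1+\mathrm i$, and consider
\[
\bm M(s,t)=\begin{pmatrix}1+s\xi&t\bar\xi\\ t\bar\xi&1-s\xi\end{pmatrix},\qquad s,t\in\RR,\quad |s|+|t|\le1 .
\]
The complex determinant $1-s^2(1+\mathrm i)-t^2(1-\mathrm i)$ vanishes only if $s^2=t^2=1/2$, which is excluded. Moreover,
\[
\bm M(1,0)^{-1}+\bm M(-1,0)^{-1}=2\mathrm i\bm I,\qquad \bm M(0,1)^{-1}+\bm M(0,-1)^{-1}=-2\mathrm i\bm I .
\]
So the inverses of the four vertices sum to zero. The other dimensions take four steps.

\emph{Step 1: six vectors and six quadratic forms in $\RR^3$.} With indices modulo $3$ and a small $\alpha>0$, put
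\[
v_{j,\pm}=\pm e_{j+1}+\alpha(e_{j+2}-e_{j+1}),\qquad \bm S_{j,\pm}=\bm I-(3+\alpha)e_je_j^T,\qquad j=1,2,3 .
\]
Enumerate these pairs as $(v_i,\bm S_i)$, $i=1,\dots,6$. Then
\begin{equation}\label{eq:sums}
\sum_iv_i=0,\qquad\sum_i\bm S_i=-2\alpha\bm I .
\end{equation}
Any three of the $v_i$ are linearly independent. For three different values of $j$ this holds at $\alpha=0$, and hence for small $\alpha$. Otherwise, note that $v_{j,+}$ and $v_{j,-}$ span $e_j^\perp$, while the other four vectors have a nonzero $j$-th coordinate.

We claim that, for all $i,i'$ and all $s,t\ge0$ with $s+t>0$,
\begin{equation}\label{eq:F}
F_{ii'}(s,t):=(sv_i+tv_{i'})^T(s\bm S_i+t\bm S_{i'})(sv_i+tv_{i'})>0 .
\end{equation}
If $i$ and $i'$ have the same $j$, then $F_{ii'}(s,t)=(s+t)\|sv_i+tv_{i'}\|^2>0$. Otherwise, after interchanging them if necessary, they belong to $j$ and $j+1$. At $\alpha=0$ we then have $sv_i+tv_{i'}=\pm se_{j+1}\pm te_{j+2}$, and
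\[
F_{ii'}(s,t)=(s+t)(s^2+t^2)-3ts^2=s(s-t)^2+t^3>0 .
\]
By homogeneity and compactness, \eqref{eq:F} holds for small $\alpha$. Fix such an $\alpha>0$.

\emph{Step 2: six matrices and the segments between them.} Let $[v]$ be the skew-symmetric matrix of $x\mapsto v\times x$. Recall that $\adj[v]=vv^T$, and that $\det([v]+\bm S)=v^T\bm Sv+\det\bm S$ for symmetric $\bm S$. For small $\epsilon>0$ put
\[
\bm B_i=[v_i]+\epsilon\bm S_i,\qquad \beta_i=\det\bm B_i=\epsilon a_i+\epsilon^3\det\bm S_i,\qquad \bm C_i=\adj\bm B_i=\beta_i\bm B_i^{-1},
\]
where $a_i=v_i^T\bm S_iv_i=\|v_i\|^2>0$. The matrix $\bm C_i$ is a polynomial in $\epsilon$, with $\bm C_i(0)=v_iv_i^T$ and $\bm C_i(-\epsilon)=\bm C_i(\epsilon)^T$. By \eqref{eq:sums},
\begin{equation}\label{eq:inv}
\sum_i\beta_i\bm C_i^{-1}=\sum_i\bm B_i=-2\alpha\epsilon\bm I .
\end{equation}
From $p\bm C_i+q\bm C_{i'}=\bm B_i^{-1}(q\beta_{i'}\bm B_i+p\beta_i\bm B_{i'})\bm B_{i'}^{-1}$ we obtain
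\begin{equation}\label{eq:edge}
\det(p\bm C_i+q\bm C_{i'})=\epsilon^2\,\frac{F_{ii'}(qa_{i'},pa_i)}{a_ia_{i'}}+O(\epsilon^4).
\end{equation}

\emph{Step 3: the polytope.} Since $d\ge3$ and $d\ne4$, the set $\{1,\dots,d\}$ can be covered by triples, any two of which share at most one element. Take triples of consecutive integers starting at $1,3,5,\dots,d-2$ for odd $d$, and at $1,4,6,\dots,d-2$ for even $d$. Let $E_k$ be the corresponding coordinate subspaces and $\bm\Pi_k$ the orthogonal projections onto them. Choose linear isometries $\bm J_k:\RR^3\to E_k$ such that no $\bm J_kv_i$ is orthogonal to a coordinate axis in $E_k$. For $\Lambda>0$ put
\[
\bm M_{k,i}=\bm J_k\bm C_i\bm J_k^T+\Lambda(\bm I-\bm\Pi_k).
\]
By \eqref{eq:inv}, $\sum_{k,i}\beta_i\bm M_{k,i}^{-1}=-\epsilon\bm N(\epsilon)$, where
\[
\bm N(\epsilon)=2\alpha\sum_k\bm\Pi_k-\frac1\Lambda\Big(\sum_i\frac{\beta_i}{\epsilon}\Big)\sum_k(\bm I-\bm\Pi_k).
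\]
This matrix is symmetric and is an even polynomial in $\epsilon$. Fix $\Lambda$ so large that $\bm N(0)$ is positive definite. (For $d=3$ there is one triple and $\bm N=2\alpha\bm I$.) Let $\cM$ be the convex hull of the $\bm M_{k,i}$ and of $\bm M_0=\bm N(\epsilon)^{-1}$. Then
\[
\epsilon\bm M_0^{-1}+\sum_{k,i}\beta_i\bm M_{k,i}^{-1}=\bm O,
\]
and all the coefficients are positive for small $\epsilon>0$.

\emph{Step 4: invertibility.} Let $\bm M(\pi,\epsilon)$ be the convex combination of these matrices with weight vector $\pi$. Changing the sign of $\epsilon$ transposes it. Hence, uniformly in $\pi$,
\[
\det\bm M(\pi,\epsilon)=f_0(\pi)+\epsilon^2f_2(\pi)+O(\epsilon^4),
\]
where $f_0$ and $f_2$ are polynomials. At $\epsilon=0$ all the matrices are positive semidefinite. Thus $f_0\ge0$, and the kernel of $\bm M(\pi,0)$ is the intersection of the kernels of the matrices with positive weight. At $\epsilon=0$, the kernel of $\bm M_0$ is trivial, and that of $\bm M_{k,i}$ is $E_k\cap(\bm J_kv_i)^\perp$. Kernels with different $k$ intersect trivially, by the choice of the triples and the isometries. So do three kernels with the same $k$, by Step 1.

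Consequently $f_0(\pi)=0$ only if $\pi$ is carried by at most two matrices $\bm M_{k,i}$, $\bm M_{k,i'}$ with a common $k$. If their weights are $p$ and $q$, then
\[
\det\bm M(\pi,\epsilon)=\Lambda^{d-3}\det(p\bm C_i+q\bm C_{i'}),
\]
and $f_2(\pi)>0$ by \eqref{eq:F} and \eqref{eq:edge}. By compactness, $f_2\ge c$ on a neighborhood of the zero set of $f_0$ in the simplex, and $f_0\ge c$ outside this neighborhood. Hence, for all sufficiently small $\epsilon>0$, every matrix in $\cM$ has a positive determinant.
\end{proof}

\end{document}
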